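# Optimizing a Fixed Generalized Gini Index in Stable Marriage Problems: NP-Hardness, Exact Exponents under SETH and a Dichotomy under ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Generalized Gini Index (GGI) offers a compromise between the utilitarian and the egalitarian way of choosing a stable marriage. With $n$ men, $n$ women and polynomially bounded integer disutilities, both extremes can be optimized in time $n^{2+o(1)}$. We ask what each compromise costs. We fix the index, through a concave function $\Lambda$ whose increments are the weights, and leave the disutilities in the input. If $\Lambda$ is piecewise linear with $q\ge1$ breakpoints, a standard enumeration takes time $n^{q+2+o(1)}$. We show that, under the Strong Exponential Time Hypothesis, the exponent $q+2$ is optimal for every such index except the egalitarian one. In particular, minimizing the mean disutility of the worst-off half, or the maximum plus the mean, then requires essentially cubic time. If $\Lambda$ is not piecewise linear, the Exponential Time Hypothesis excludes any polynomial time algorithm, even when disutilities are ranks. For the classical Gini weights applied to ranks, we prove NP-hardness.

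## 1 Introduction

Gale and Shapley [1962] proved that $n$ men and $n$ women with strict preferences always admit a *stable marriage*, that is, a matching in which no man and woman would both rather be together than with their partners. There may be many stable marriages, and a large literature studies how to select a fair one. Each agent is given a *disutility*, which increases with the rank of his or her partner. The *utilitarian* criterion minimizes the sum of the disutilities [Irving et al., 1987], and the *egalitarian* (or minimum regret) criterion minimizes the largest one [Gusfield, 1987]. Intermediate criteria can select other marriages.

**Example 1.** Take $n=8$. For $4\le k\le 8$, $m_k$ and $w_k$ rank each other first. The other preference lists begin as follows.

| men | women |
|---|---|
| $m_1: w_1\ w_4\ w_2\ w_5\ w_3\ldots$ | $w_1: m_4\ m_5\ m_6\ m_7\ m_2\ m_3\ m_8\ m_1$ |
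| $m_2: w_2\ w_4\ w_3\ w_5\ w_1\ldots$ | $w_2: m_3\ m_1\ m_2\ldots$ |
| $m_3: w_3\ w_4\ w_1\ w_5\ w_2\ldots$ | $w_3: m_1\ m_2\ m_3\ldots$ |

There are three stable marriages $\mathbf x^0,\mathbf x^1,\mathbf x^2$. For $i\le3$, $\mathbf x^p$ matches $m_i$ with $w_{i+p}$ (indices modulo 3).

| marriage | ranks for $m_1,m_2,m_3,w_1,w_2,w_3$ | sum of all 16 ranks | largest | sum of the two largest |
|---|---|---|---|---|
| $\mathbf x^0$ | $1,1,1,8,3,3$ | **27** | 8 | 11 |
| $\mathbf x^1$ | $3,3,3,6,2,2$ | 29 | 6 | **9** |
| $\mathbf x^2$ | $5,5,5,5,1,1$ | 32 | **5** | 10 |

The three criteria of the example are *Generalized Gini Indices* (GGI) [Weymark, 1981]: they sort the disutilities from largest to smallest and apply nonincreasing weights. Gilbert and Spanjaard [2018] introduced the problem of minimizing a GGI over stable marriages. They proved it NP-hard, gave a 2-approximation, and solved it in time $O(2^Kn^{2K+4})$ when only $K$ weights are non-zero. Their hardness proof uses exponentially large weights, designed for the reduction.

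A matching authority, however, chooses its index once, and then applies it to every market that it meets. The hardness result above says nothing about any particular choice, not even the Gini index itself. Moreover, the two extreme choices can now be optimized in about the time needed to read the preferences. This suggests the question studied here: *how much time does a given compromise between them cost?*

We describe an index by a concave function $\Lambda$, called its *profile* (Definition 1), and obtain the following answers.

- Let $\Lambda$ be piecewise linear with $q\ge1$ breakpoints, and not egalitarian. For polynomially bounded integer disutilities given in the input, the optimal exponent of $n$ is exactly $q+2$ under the Strong Exponential Time Hypothesis (SETH). Each breakpoint thus costs a factor $n$, wherever it lies and however slight it is.
- When the disutilities are the ranks, the exponent under SETH is still $q+2$ if polynomially bounded integer weights with $q+1$ distinct values are given in the input. For ranks and a fixed profile with $q\ge2$ breakpoints, we only locate it between $q+1$ and $q+2$.
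- If $\Lambda$ is not piecewise linear, there is no polynomial time algorithm under the Exponential Time Hypothesis (ETH), even for ranks.
- For the classical Gini weights and ranks, the problem is NP-hard. So is the minimization of the Gini coefficient of the ranks.

The lower bounds are our contribution. The matching algorithm combines almost-linear time maximum flow with a known threshold technique [Ogryczak and Tamir, 2003; Bertsimas and Sim, 2003; Chakrabarty and Swamy, 2019]. Exact algorithms for special weights have been studied for assignment problems [Lesca et al., 2019; Hastings et al., 2025]. Thresholds also give an approximation scheme for a GGI whenever sums can be minimized in polynomial time [Chen et al., 2025, Theorem C.5], so our concern is exact optimization.

For stable marriages, recent work has added tractable objectives, such as those representable by a minimum cut [Faenza et al., 2025] and the gap between the best-off and the worst-off agent [Sheng and Yokoi, 2026]. Conditional lower bounds are known for succinctly represented preferences [Künnemann et al., 2015], and for the sex-equal and balanced problems parameterized by treewidth [Gupta et al., 2017]. We know of no earlier superquadratic lower bound for a fixed GGI.

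Section 2 defines the problem and gives tools for building instances. Section 3 treats the classical Gini weights, Section 4 the piecewise linear profiles, and Section 5 all other profiles.

## 2 The GGI Stable Marriage Problem with a Fixed Profile

There are $n$ men and $n$ women, hence $N=2n$ agents, with complete strict preference lists. A *disutility function* $d$ is a nonnegative, strictly increasing function of the rank. A marriage $\mathbf x$ induces a vector $\mathbf d(\mathbf x)$ of $N$ disutilities. We say that *disutilities are ranks* if $d(r)=r$. For weights $\lambda_1\ge\dots\ge\lambda_N\ge0$, let
$$\mathtt{GGI}_{\boldsymbol\lambda}(\mathbf d)=\sum_{i=1}^N\lambda_i d^\downarrow_i ,$$
where $d^\downarrow_1\ge\dots\ge d^\downarrow_N$ are the sorted components of $\mathbf d$. We call the indices $i$ *positions*. A *drop* is a position $i<N$ with $\lambda_i>\lambda_{i+1}$. We write $u^+=\max(u,0)$, and $[\cdot]$ for the indicator of a statement.

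**Definition 1.** A *profile* is a concave nondecreasing function $\Lambda:[0,1]\to[0,1]$ with $\Lambda(0)=0$ and $\Lambda(1)=1$, whose values at rational points are rational and computable in polynomial time. It defines, for each $N$, the weights
$$\lambda_i=\Lambda(i/N)-\Lambda((i-1)/N).$$
A profile is *piecewise linear* if it has finitely many affine pieces on $(0,1]$. Its *breakpoints* are then the points of $(0,1)$ where the slope changes, together with $0$ if $\Lambda(0^+)>0$.

This is the usual way of making an index invariant under replication of the population [Donaldson and Weymark, 1980; Yaari, 1987]. For a piecewise linear profile, the slopes, the breakpoints and $\Lambda(0^+)$ are rational.

**Example 2.** The three criteria of Example 1 correspond, up to scaling, to the first three rows below, with $\theta=1/8$.

| criterion | $\Lambda(t)$ for $t>0$ | breakpoints |
|---|---|---|
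| utilitarian | $t$ | none |
| egalitarian | $1$ | $0$ |
| mean of the worst-off fraction $\theta<1$ | $\min(t/\theta,1)$ | $\theta$ |
| average of maximum and mean | $(1+t)/2$ | $0$ |
| classical Gini, $\lambda_i=(2(N-i)+1)/N^2$ | $2t-t^2$ | not piecewise linear |

> **GGI Stable Marriage with profile $\Lambda$ (GGISM($\Lambda$))**
> *INSTANCE:* The preference lists and a disutility function $d$.
> *SOLUTION:* A stable marriage $\mathbf x$.
> *MEASURE:* $\mathtt{GGI}_{\boldsymbol\lambda}(\mathbf d(\mathbf x))$, to be minimized, where $\boldsymbol\lambda$ is defined by $\Lambda$.

We write GGISM for the problem of Gilbert and Spanjaard, in which $\boldsymbol\lambda$ belongs to the instance.

We use two hypotheses about formulas with $\nu$ variables [Impagliazzo and Paturi, 2001; Impagliazzo et al., 2001]. ETH states that, for some $\delta>0$, 3-SAT cannot be solved in time $O(2^{\delta\nu})$. SETH states that, for every $\delta>0$, there is a $k$ such that $k$-SAT cannot be solved in time $O(2^{(1-\delta)\nu})$.

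**Building instances.** We first build instances with incomplete lists. Every acceptable pair has a numerical *label*. Men prefer smaller labels and women prefer larger labels, with ties broken in any fixed way.

A *component* of *width* $M$ with $h$ *levels* consists of $M$ men, $M$ women, and $h$ disjoint perfect matchings between them, labelled $0,\dots,h-1$. We use two kinds.

- A *dial* with $h\le M$ levels has its men and its women indexed by $\mathbb Z_M$. Man $i$ and woman $i+p$ form a pair with label $p$, for $0\le p<h$. A dial with two levels is a *switch*.
- A *panel* with $2\ell\le M$ levels, $M$ even, has its men and its women indexed by $\mathbb Z_{M/2}\times\mathbb Z_2$. Man $(i,b)$ and woman $(i+t,b+\epsilon)$ form a pair with label $2t+\epsilon$, for $0\le t<\ell$ and $\epsilon\in\{0,1\}$.

A *system* is a disjoint union of dials and panels, each of which is either an *original* or a *copy*. A copy $Y$ is isomorphic to an original $X$, and is *controlled* by an original switch $Z\ne X$ of the same width. Write $a^Y$ for the agent of $Y$ that corresponds to the agent $a$ of $X$. The copy comes with additional acceptable pairs, called *links*:

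- for each pair $(m,w)$ of $X$ with label $p\ge1$, the pair $(m^Y,w)$, with label $p-\frac12$;
- a perfect matching between the men of $Y$ and the women of $Z$, with label $\frac12$.

Enforcing implications by such additional pairs goes back to Irving and Leather [1986].

**Lemma 1.** *Every stable matching of a system has the following properties.*

1. *It is perfect and contains no link. Each agent $a$ thus has an integer* level *$p(a)$, the label of the pair containing $a$.*
2. *All agents of a dial have the same level. We call a switch* on *at level 1 and* off *at level 0.*
3. *If $Y$ is a copy of $X$, then $p(w^Y)\le p(w)$ for every woman $w$ of $X$. If the switch controlling $Y$ is off, all levels in $Y$ are 0.*

*Conversely, choose a level for each original dial, and for each original panel a perfect matching that uses at most two consecutive labels. Give each copy the matching of its original if its switch is on, and the matching with label 0 otherwise. The result is stable.*

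*Proof.* The pairs with label 0 give every man his first choice, so they form a perfect stable matching. All stable matchings of an instance with strict incomplete lists match the same agents [Gale and Sotomayor, 1985], so all are perfect. The men of an original have no links, and therefore take all the women of that original. Every link contains a woman of an original, which proves (1).

An acceptable pair $(m,w)$ with label $r$ blocks a perfect matching without links exactly when $p(m)>r>p(w)$. Suppose that the largest level in a dial is $p\ge1$ and that woman $k$ has this level. Her partner forms a pair with label $p-1$ with woman $k-1$. That woman is not matched with him and does not block with him, so her level is also $p$. Going around $\mathbb Z_M$ proves (2).

If $w^Y$ is matched with $m^Y$ at level $p\ge1$, the link $(m^Y,w)$ forces $p(w)\ge p$. If the switch is off, any man of $Y$ with a positive level blocks through his link to the switch. This proves (3).

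For the converse, levels within a component differ by at most 1, so no pair inside a component blocks. A link to a switch does not block, since the copy is at level 0 when the switch is off. Suppose that a link $(m^Y,w)$ with label $p-\frac12$ blocks. Then $Y$ carries the matching of $X$, so $p(m)\ge p>p(w)$. Equality $p(m)=p$ would match $m$ with $w$ and give $p(w)=p$. Hence $p(m)-p(w)\ge2$, a contradiction. ∎

Ranks can then be prescribed by means of *filler couples*, whose two members rank each other first. Gilbert and Spanjaard use fictitious agents in the same way. Call a family of integers $r_a(p)$, one for each agent $a$ and level $p$, *admissible* if it meets two conditions:

- $r_a$ is increasing for each man and decreasing for each woman;
- $|r_a(p)-r_a(p-1)|$ exceeds the number of links of $a$ with label $p-\frac12$.

**Lemma 2.** *Let $r_a(p)\in\{1,\dots,R\}$ be admissible for a system. After adding $R$ filler couples, one can build complete preference lists in time $O(n^2)$ with the following properties. The stable marriages are exactly the stable matchings of the system together with the filler couples, and the partner of each agent $a$ of the system has rank $r_a(p(a))$.*

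*Proof.* In the list of $a$, put the partner with label $p$ at rank $r_a(p)$. Put the links with label $p-\frac12$ between ranks $r_a(p-1)$ and $r_a(p)$. Fill the other places among the first $R$ with distinct fillers, and list all remaining agents afterwards.

A stable marriage contains the filler couples. Its acceptable pairs form a stable matching of the system, because a pair blocking that matching would block the marriage. By Lemma 1, these pairs cover the whole system. Conversely, take a stable matching of the system and add the filler couples. No filler wishes to change, and the other agents prefer only fillers and acceptable agents to their partners. Hence no pair blocks. ∎

## 3 Complexity for the Classical Gini Weights

The *Gini coefficient* of a vector $\mathbf d$ with mean $\mu>0$ is $G=\sum_{a,b}|d_a-d_b|/(2N^2\mu)$. With the classical weights,
$$\mathtt{GGI}_{\boldsymbol\lambda}(\mathbf d)=N^{-2}\sum_{a,b}\max(d_a,d_b)=\mu(1+G).$$

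**Theorem 1.** *For $\Lambda(t)=2t-t^2$, GGISM($\Lambda$) is NP-hard when disutilities are ranks. Under ETH it cannot be solved in time $2^{o(n)}$. Both statements also hold for minimizing the Gini coefficient of the ranks.*

*Proof.* We reduce from Maximum Independent Set on a graph $(V,E)$ without isolated vertices. For each vertex $v$, create a switch of width $\delta_v=\deg(v)+1$, and denote its level by $x_v$. Dedicate one man and one woman of this switch to $v$, and one man and one woman to each edge at $v$. There are no copies, so the stable matchings correspond to the vectors $x\in\{0,1\}^V$.

Give each vertex and each edge its own interval of ranks, above rank 1. The agents dedicated to it then always occupy the same consecutive positions. Multiply the weights by $N^2$, so that consecutive weights differ by 2.

For a vertex $v$ whose interval starts at $b$, give the woman rank $b+2\delta_v-\delta_vx_v$ and the man rank $b+\delta_vx_v$. The woman can always be sorted first. Up to a constant, the two agents contribute $-2\delta_vx_v$.

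For an edge $\{u,v\}$ whose interval starts at $b$, use the following ranks.

| man of $v$ | woman of $v$ | man of $u$ | woman of $u$ |
|---|---|---|---|
| $b+2+x_v$ | $b+2-x_v$ | $b+1+x_u$ | $b+1-x_u$ |

This row is nonincreasing unless $x_u=x_v=1$. In that case the two middle entries must be exchanged, which adds 2. Up to a constant, the four agents contribute $2x_u+2x_v+2x_ux_v$.

Lemma 2 yields an instance with $n=O(|V|+|E|)$ in which
$$N^2\,\mathtt{GGI}_{\boldsymbol\lambda}=C-2\Big(\sum_{v}x_v-\sum_{\{u,v\}\in E}x_ux_v\Big),$$
where $C$ is the value at $x=0$. The maximum of the expression in parentheses is the independence number, since deleting one endpoint of each induced edge leaves an independent set.

Maximum Independent Set is NP-hard, and under ETH it has no $2^{o(|V|+|E|)}$ algorithm [Impagliazzo et al., 2001]. Finally, the sum of the ranks does not depend on $x$, so the GGI and the Gini coefficient have the same minimizers. ∎

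**Remark 1.** The exponential bound is tight. There are only $2^{O(n)}$ stable marriages [Karlin et al., 2018], and they can be listed in polynomial time each [Gusfield, 1987].

## 4 The GGI Stable Marriage Problem with a Bounded Number of Breakpoints

We first record what the threshold technique gives.

**Theorem 2.** *Fix $q\ge0$, and let the disutilities be polynomially bounded integers. For a piecewise linear profile with $q$ breakpoints, GGISM($\Lambda$) can be solved in time $n^{q+2+o(1)}$. The same holds for GGISM with polynomially bounded integer weights having $q$ drops.*

*Proof.* For real $0<\kappa\le N$, let $\mathrm{Top}_\kappa(\mathbf d)=\sum_i u_id_i^\downarrow$, where $u_i=\min(i,\kappa)-\min(i-1,\kappa)$. Since $0\le u_i\le1$ and $\sum_iu_i=\kappa$, every real $\tau$ satisfies
$$\mathrm{Top}_\kappa(\mathbf d)\le\kappa\tau+\sum_a(d_a-\tau)^+,$$
with equality for $\tau=d^\downarrow_{\lceil\kappa\rceil}$.

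In both cases of the theorem, the index can be written $c_0\sum_ad_a+\sum_{j=1}^qc_j\mathrm{Top}_{\kappa_j}(\mathbf d)$ with all $c_j\ge0$. Here $\kappa_j$ is the position of a drop, or $\theta N$ for a breakpoint $\theta>0$, or $1$ for the breakpoint $0$. It therefore suffices to minimize
$$\sum_jc_j\kappa_j\tau_j+\sum_a\Big(c_0d_a(\mathbf x)+\sum_jc_j(d_a(\mathbf x)-\tau_j)^+\Big)$$
over the stable marriages $\mathbf x$ and the $n^q$ vectors $\boldsymbol\tau\in\{d(1),\dots,d(n)\}^q$.

For fixed $\boldsymbol\tau$, this is a minimum weight stable marriage problem, with polynomially bounded integer weights after scaling. Through the rotation poset, it reduces in time $O(n^2)$ to a minimum cut in a network with $O(n^2)$ nodes and arcs [Irving et al., 1987; Gusfield and Irving, 1989]. A maximum flow in a network with $m$ arcs and polynomially bounded integer capacities can be computed deterministically in time $m^{1+o(1)}$ [van den Brand et al., 2023]. ∎

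The egalitarian profile has one breakpoint but can be handled in time $O(n^2)$ [Gusfield, 1987]. Our main result is that, under SETH, it is the only exception.

**Theorem 3.** *Assume SETH, and fix $q\ge1$ and $\delta>0$. Let $\Lambda$ be any piecewise linear profile with $q$ breakpoints, other than the egalitarian profile.*

- *(a) GGISM($\Lambda$) cannot be solved in time $O(n^{q+2-\delta})$, even with integer disutilities at most $n^2$.*
- *(b) If $q\ge2$, GGISM($\Lambda$) cannot be solved in time $O(n^{q+1-\delta})$ when disutilities are ranks.*
- *(c) GGISM cannot be solved in time $O(n^{q+2-\delta})$ when disutilities are ranks and the weights are integers in $\{1,\dots,n\}$ with $q$ drops.*

The proof splits the variables of a formula into groups and lists the assignments of each group, as in Williams [2005]. Flow problems have been treated in this way by Dahlgaard [2016] and by Krauthgamer and Trabelsi [2018]. Here, each breakpoint will force two dials to turn in opposite directions, and thereby select one of about $n$ assignments.

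The remaining group must have about $n^2$ assignments. They cannot be handled by $n$ independent choices among $n$ options, because there are only $2^{O(n)}$ stable marriages. A panel avoids this obstacle. It chooses one of about $n$ rounds, and within that round it can test each of about $n$ assignments independently.

**Controlling the positions.** Consider a system whose components all have width $M$. The men of a component form a *block*, and so do its women. Let $T$ be the number of blocks, let $J>T$, and divide $N=JM$ positions into $J$ *cells* of $M$ consecutive positions. Denote by $W_k$ the total weight of cell $k$.

A *layout* assigns the blocks to distinct cells among $1,\dots,J-1$, and declares some disjoint pairs $(k,k+1)$ of occupied cells to be *coupled*. Given an integer $\Delta\ge1$, set $b_k=(2\Delta+1)(J-k)$ for $k<J$, except that $b_{k+1}=b_k$ for a coupled pair. The *band* of cell $k$ is the interval $[b_k-\Delta,b_k+\Delta]$.

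**Lemma 3.** *Take a layout and an admissible family of integer* offsets *$o_a(p)\in[-\Delta,\Delta]$, and suppose that $M=2(2\Delta+1)J$. By adding couples that belong to every stable marriage, one can extend the system in time $O(N^2)$ to an instance with $N=JM$ agents and otherwise the same stable matchings, such that:*

- *an agent $a$ assigned to cell $k$ has a partner of rank $b_k+o_a(p(a))$;*
- *in the sorted vector, each block occupies its own cell, except that two coupled blocks jointly occupy their two cells;*
- *the entries in all other cells are constant.*

*Proof.* For each unoccupied cell $k<J$, add $M/2$ dials of width 1 with one level, and give their agents rank $b_k$. All prescribed ranks lie in $\{2,\dots,M/2\}$. Apply Lemma 2 with $R=M/2$. Coupled cells share a band, and the bands are otherwise disjoint and decreasing in $k$. The $M$ fillers have rank 1 and occupy cell $J$. ∎

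Suppose that, in a coupled pair, all agents assigned to cell $k$ have disutility $u$, and all those assigned to cell $k+1$ have disutility $v$. The two cells then contribute
$$W_k\max(u,v)+W_{k+1}\min(u,v)=W_ku+W_{k+1}v+(W_k-W_{k+1})(v-u)^+. \tag{1}$$

**Encoding a formula.** Let $\varphi$ be a CNF formula with $D\ge1$ clauses, let $L\ge2$ be a power of two, and let $\ell\in\{1,L\}$. Suppose that the variables are split into groups $1,\dots,q$ and a *last group*. Each group $j\le q$ has $L$ assignments, numbered $0,\dots,L-1$. The last group has $L\ell$ assignments, indexed by the pairs $(i,t)$ with $0\le i<L$ and $0\le t<\ell$.

Consider the $S=2^qD$ pairs $s=(c,\sigma)$, where $c$ is a clause and $\sigma\in\{0,1\}^q$. Such a pair is a guess of which groups satisfy $c$. Put $h_{j,s}(y)=1$ if
$$\sigma_j=[\text{assignment }y\text{ of group }j\text{ makes some literal of }c\text{ true}],$$
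and $h_{j,s}(y)=0$ otherwise.

The system has the following components, all of the same even width $M\ge2L$, which will be fixed later.

- The originals are two dials $X_j,X_j'$ with $L$ levels for each $j\le q$, a panel $P$ with $2\ell$ levels, and a switch $Z_s$ for each $s$.
- For each $s$ and $j$, there are copies $X_{j,s},X'_{j,s}$ of $X_j,X'_j$. For each $s$, there is a copy $P_s$ of $P$. These copies are controlled by $Z_s$.

As $q$ is fixed, there are $T=O(D)$ blocks. An agent has at most $\max(S,2q+1)\le2S$ links with any one label.

We define auxiliary costs, which the GGI will reproduce. A dial $Y$ at level $p$ costs $f_Y(p)$, where $f_{X_j}=f_{X_j'}=0$ and
$$f_{X_{j,s}}(p)=-2\big(p+h_{j,s}(p)-h_{j,s}(0)\big),\qquad f_{X'_{j,s}}(p)=-2p,$$
$$f_{Z_s}(p)=p\Big(2qL-1-2\sum_jh_{j,s}(0)\Big).$$
Say that a woman $w=(i,b)$ of a panel *tests*, at level $2t+1$, the assignment $(i\bmod L,\,t)$ of the last group. Let $\chi_s(w,p)=1$ if $s=(c,\mathbf 0)$, $p$ is odd, and the assignment tested by $w$ at level $p$ makes no literal of $c$ true. Let $\chi_s(w,p)=0$ otherwise. A woman $w$ at level $p$ costs
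$$g_P(w,p)=2Dp-[p\text{ odd}]\ \text{ in }P,\qquad g_{P_s}(w,p)=-2p+2\chi_s(w,p)\ \text{ in }P_s.$$
All costs vanish at level 0. They are nonincreasing in $p$ on every copy, and increasing on the switches $Z_s$.

For a stable matching, let $f$ be the total cost of the dials and $g$ the total cost of the women in the panels. Let $y_j,y'_j$ be the levels of $X_j,X'_j$, and put
$$e_j=(y_j+y_j'-L+1)^+,\qquad e=\sum_je_j.$$
Call $s$ *correct* if $h_{j,s}(y_j)=1$ for all $j$. Exactly one $s$ is correct for each clause. Let $\omega$ be the number of $s$ that are correct with $Z_s$ off, or incorrect with $Z_s$ on.

**Lemma 4.**

1. *Every stable matching satisfies $f\ge-D+\omega-2Se$.*
2. *If $\varphi$ is unsatisfiable, every stable matching satisfies $g\ge-4\ell M\omega$.*
3. *If $\varphi$ is satisfiable, some stable matching has $e=\omega=0$, $f=-D$ and $g=-2$.*

*Proof.* (1) Let $f_s$ be the total cost of $Z_s$ and of the dials that it controls. If $Z_s$ is off, then $f_s=0$. If it is on, each copy has a level at most that of its original. Since the costs of the copies are nonincreasing,
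$$f_s\ge\Big(2q-1-2\sum_jh_{j,s}(y_j)\Big)-2\sum_j(y_j+y_j'-L+1). \tag{2}$$
The first term equals $-1$ if $s$ is correct, and is at least $1$ otherwise. The second term is at least $-2e$. Summing over $s$ gives the claim.

(2) If $s$ is correct, Lemma 1 and monotonicity show that $P_s$ costs at least $\sum_wg_{P_s}(w,p(w))$, where $w$ ranges over the women of $P$. If $s$ is incorrect, $P_s$ costs 0 when $Z_s$ is off, and at least $-4\ell M$ when it is on. The terms $2Dp(w)$ cancel against the $D$ correct copies, and so
$$g\ge\sum_{w:\ p(w)\text{ odd}}\Big(2\sum_{s\text{ correct}}\chi_s(w,p(w))-1\Big)-4\ell M\omega. \tag{3}$$
The inner sum counts the clauses falsified by $y_1,\dots,y_q$ together with the assignment tested by $w$. It is at least 1 when $\varphi$ is unsatisfiable.

(3) Let $y_1,\dots,y_q,(i,t)$ satisfy $\varphi$. Put $X_j$ at level $y_j$ and $X'_j$ at level $L-1-y_j$, and turn on exactly the correct switches. In $P$, take the matching with label $2t$ and exchange the partners of the women $(i,0)$ and $(i,1)$, who move to level $2t+1$. Complete the matching as in the converse part of Lemma 1. It is stable, with $e=\omega=0$. Equality holds in (2) for the correct switches, and in (3). Hence $f=-D$ and $g=-2$. ∎

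Consequently, whenever $A\ge4\ell M$ and $\pi_j\ge2SA$ for all $j$,
$$\varphi\text{ is satisfiable}\iff\min\Big(Af+g+\sum_j\pi_je_j\Big)<-AD, \tag{4}$$
the minimum being over the stable matchings. Indeed, for an unsatisfiable formula the expression is at least $-AD+(A-4\ell M)\omega$. For a satisfiable formula it takes the value $-AD-2$.

*Proof of Theorem 3.* We choose a layout, offsets and disutilities for which the GGI is an increasing affine function of the expression in (4). We take $\ell=L$ for (a) and (c), and $\ell=1$ for (b).

**Layout for (a) and (b).** Let $\theta_1<\dots<\theta_q$ be the breakpoints, and let $\beta$ be the slope of the first piece. Then $\beta>0$, since $\Lambda$ is not egalitarian. Choose $J=O(D)$ so that all $J\theta_j$ and $J\Lambda(0^+)/\beta$ are integers, and so that each piece spans at least $T+1$ cells. Multiply the weights by $J$. Then
$$W_k=J\big(\Lambda(k/J)-\Lambda((k-1)/J)\big), \tag{5}$$
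which does not depend on $M$. This is the slope of the piece containing cell $k$, and all positions in the cell have the same weight. The only exception is cell 1 when $\theta_1=0$, for which $W_1=\beta+J\Lambda(0^+)$.

Put $k_j=\max(1,J\theta_j)$, and place the blocks as follows.

- The women of $X'_j$ go to cell $k_j$ and the men of $X_j$ go to cell $k_j+1$. These two cells are coupled.
- The men of $X_j'$ go to a free cell in the piece of cell $k_j$.
- The women of $X_j$ go to a free cell in the piece of cell $k_j+1$.
- All other blocks go to free cells in the first piece.

There is enough room to avoid cell $J$.

**Offsets.** The differences $W_{k_j}-W_{k_j+1}$ are bounded below by a positive constant. We can thus choose an integer $\Gamma=O(D)$ such that
$$\Gamma\ge8S\quad\text{and}\quad\Gamma(W_{k_j}-W_{k_j+1})\ge8S\beta\ \text{ for all }j.$$
Start with the offset $\Gamma p$ for each man and $-\Gamma p$ for each woman at level $p$. Then make these changes:

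- add $\Gamma(L-1)$ for the women of each $X'_j$;
- add $4f_Y(p)$ for the men of each switch $Y=Z_s$, and for the women of each dial $Y$ that is a copy;
- add $g_Y(w,p)$ for each woman $w$ of each panel $Y$;
- if $\theta_1=0$, multiply the offsets of the men of $X_1'$ by the integer $W_1/\beta$.

Each offset moves in the required direction, by at least $\Gamma-2D-1>2S$ per level. The family is therefore admissible. The offsets are bounded in absolute value by an integer $\Delta=O(D^2L)$, with $\Delta\ge L$, that does not depend on $M$. We now set $M=2(2\Delta+1)J$ and apply Lemma 3. The instance has $n=O(D^4L)$.

**Disutility values.** Let $d(1)=1$. Let $d(r+1)-d(r)=1$ if $r$ and $r+1$ lie in the band of a panel block, and $d(r+1)-d(r)=\ell$ otherwise. Then $d(n)\le n^2$. If $\ell=1$, the disutilities are ranks.

**Value of the GGI.** We compute up to additive constants, and first leave aside the last term of (1).

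The contributions of the two blocks of $X_j$ cancel, and so do those of $X'_j$. This is because their cells have equal weights or, for $X'_1$ with $\theta_1=0$, because of the factor $W_1/\beta$. Any other dial $Y$ contributes $4\ell\beta f_Y(p)$. In a panel, the men and the women have the same sum of levels, and all their positions have weight $\beta/M$. The panels therefore contribute $(\beta/M)g$.

In the $j$th coupled pair, $v-u=\ell\Gamma(y_j+y'_j-L+1)$. Altogether,
$$\frac M\beta\,\mathtt{GGI}_{\boldsymbol\lambda}=C+4\ell Mf+g+\sum_j\frac{\ell M\Gamma(W_{k_j}-W_{k_j+1})}{\beta}\,e_j,$$
where $C$ is the value of the left side when all levels are 0. This has the form required in (4), with $A=4\ell M$ and $\pi_j\ge8S\ell M=2SA$.

**Weights for (c).** Let $J=(q+1)(T+1)$, and divide the cells into runs $0,\dots,q$ of $T+1$ cells each. Give every position of run $j$ the weight $1+(q-j)L$. Use the layout above, with runs in place of pieces and $k_j=j(T+1)$, but put the panel blocks in the last run. Take $\Gamma=8S(q+1)$, make the first three changes to the offsets, choose $\Delta$ and $M$ as before, and let $d(r)=r$. The weights are at most $1+qL\le n$. The same computation gives
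$$\mathtt{GGI}_{\boldsymbol\lambda}=C+4(1+qL)Mf+g+LM\Gamma\sum_je_j.$$
Here $A=4(1+qL)M\ge4\ell M$ and $LM\Gamma\ge2SA$, so (4) applies again.

**Running time.** We may assume that $\delta<1$. Let $\alpha=q+2$ in cases (a) and (c), and $\alpha=q+1$ in case (b). In all cases $\alpha\ge3$. Take a $k$-CNF formula with $\nu$ variables and $D=O(\nu^k)$ clauses, and let $L=2^{\lceil\nu/\alpha\rceil}$. After adding fewer than $\alpha$ unused variables, we can form the required groups, since $L^q\cdot L\ell=L^\alpha$.

The instance is built in time $n^{2+o(1)}$, and by (4) an optimal marriage decides satisfiability. An $O(n^{\alpha-\delta})$ algorithm would thus solve $k$-SAT in time $2^{(1-\delta/\alpha)\nu}\nu^{O(k)}$ for every $k$. This contradicts SETH. ∎

**Remark 2.** Weights with $K$ non-zero entries have at most $K$ drops, so Theorem 2 gives time $n^{K+2+o(1)}$ for fixed $K$ and polynomially bounded integer data. Theorem 3 says nothing about the parameter $K$, because its instances have $\Theta(n)$ non-zero weights.

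## 5 Profiles That Are Not Piecewise Linear

A smooth profile has no breakpoint at which to couple two blocks, and its cells need not have equal weights. We compensate for the first difficulty by enlarging $\Gamma$, and for the second by rounding the offsets.

**Theorem 4.** *Assume ETH. When disutilities are ranks, GGISM($\Lambda$) can be solved in polynomial time if and only if the profile $\Lambda$ is piecewise linear.*

*Proof.* Theorem 2 gives one direction. Suppose that $\Lambda$ is not piecewise linear, and fix any $q\ge1$. Constants below may depend on $\Lambda$ and $q$.

**The system.** Let $\varphi$ be a 3-CNF formula with $\nu$ variables and $D=O(\nu^3)$ clauses. After padding, split all its variables into $q$ groups with $L=2^{\lceil\nu/q\rceil}$ assignments each. Build the system of Section 4 without the panels and without a last group. Lemma 4(1) still holds, since its proof involves only dials.

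Let $z$ be the number of switches $Z_{(c,\mathbf 0)}$ that are on. When $\omega=0$, this is the number of clauses falsified by $y_1,\dots,y_q$. If $\varphi$ is unsatisfiable, every stable matching thus has $\omega\ge1$ or $z\ge1$, and so
$$2f+z+4Se\ge-2D+1. \tag{6}$$
If $\varphi$ is satisfiable, setting the dials as in Lemma 4(3) gives a stable matching with $f=-D$ and $z=e=0$.

**Layout.** The derivative of $\Lambda$ takes infinitely many values. Choose points of differentiability $0<\theta_0<\dots<\theta_q<1$ with $\Lambda'(\theta_0)>\dots>\Lambda'(\theta_q)>0$. Scale the weights as in (5), and let $i_j=\lceil J\theta_j\rceil$. As $J\to\infty$, both $W_{i_j}$ and $W_{i_j+1}$ tend to $\Lambda'(\theta_j)$. Hence there is a rational constant $\gamma\in(0,1)$ such that, for all large $J$:

- $i_q<J$ and $i_q-i_0\ge\gamma J$;
- $\gamma\le W_k\le1/\gamma$ for $i_0\le k\le i_q$;
- $W_{i_{j-1}+1}-W_{i_j}\ge\gamma$ for $1\le j\le q$.

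Take such a $J=O(D)$ with $\gamma J\ge T$. By averaging, there is for each $j$ an index $k_j$ with $i_{j-1}<k_j<i_j$ and
$$W_{k_j}-W_{k_j+1}\ge\gamma/J.$$
The pairs $(k_j,k_j+1)$ are disjoint. Couple them, and put the women of $X_j'$ in cell $k_j$ and the men of $X_j$ in cell $k_j+1$. Put all other blocks in free cells between $i_0$ and $i_q$.

**Offsets.** Let $H=\lceil T/\gamma\rceil$ and $\Gamma=\lceil4SHJ/\gamma^2\rceil$. For a dial $Y$, put
$$F_Y(p)=H\big(2f_Y(p)+p\,[Y\text{ is one of the }Z_{(c,\mathbf 0)}]\big).$$
Let $W$ and $W'$ be the weights of the cells of its men and of its women. The offsets at level $p$ are as follows.

| dial $Y$ | men | women |
|---|---|---|
| $X_j$ or a copy | $\Gamma p$ | $\lfloor(F_Y(p)-W\Gamma p)/W'\rfloor$ |
| $X'_j$ or $Z_s$ | $\lfloor(F_Y(p)+W'\Gamma p)/W\rfloor$ | $\Gamma(L-1-p)$ |

The function $F_Y$ is nonincreasing in the first row and nondecreasing in the second. Each offset therefore moves in the required direction by at least $\gamma^2\Gamma-1>2S$ per level, and the family is admissible. The offsets are bounded by some $\Delta=O(D^3L)$, with $\Delta\ge L$, that does not depend on $M$. Lemma 3 gives an instance with $n=O(D^5L)$, in which we take $d(r)=r$.

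**Value of the GGI.** Leaving aside the last term of (1), a dial $Y$ contributes a constant plus $F_Y(p)$, minus a rounding error in $[0,1/\gamma)$. There are $T/2$ dials, so
$$\mathtt{GGI}_{\boldsymbol\lambda}=C+H(2f+z)+\sum_j\Gamma(W_{k_j}-W_{k_j+1})e_j-\xi,\qquad0\le\xi<H,$$
where $C$ is the value when all levels are 0. Each $e_j$ has a coefficient of at least $4SH$. If $\varphi$ is satisfiable, the optimum is at most $C-2DH$. Otherwise it is strictly larger, by (6).

An $O(n^c)$ algorithm with $c\ge3$ would therefore solve 3-SAT in time $2^{c\nu/q}\nu^{O(1)}$. As $q$ is arbitrary, this contradicts ETH. ∎

## 6 Conclusion

The time needed to optimize a fixed Generalized Gini Index over stable marriages can be read from the shape of its profile. For polynomially bounded integer disutilities, and under SETH, a piecewise linear profile with $q\ge1$ breakpoints has exponent exactly $q+2$, unless it is egalitarian. Under ETH, a profile that is not piecewise linear admits no polynomial time algorithm, even for ranks. The classical Gini index of the ranks is NP-hard to minimize.

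One gap remains, when the profile is fixed and the disutilities are also required to be ranks. Our reduction reaches $q+2$ by making one rank in a dial count about $n$ times more than one rank in a panel, through either the disutilities or the weights. With neither available, it gives only $q+1$. In particular, we do not know whether the mean rank of the worst-off half can be minimized in time $O(n^{3-\delta})$ for some $\delta>0$.
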